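# THE FREQUENCY AND THE SIZE OF THE INDUCTION PARADOX

Claude

*Autonomous unpublished manuscript*

*Keywords*: Induction method; Paradoxicality; Linguistic invariance; Lower bound; Bernoulli shift.

## 1. INTRODUCTION

An induction method receives facts written down in some language, and its conclusion ought to depend on the facts alone. Goodman [1] showed by an example that this can fail, and Samochwalov [2] turned the failure into an impossibility theorem. Vityaev and Novikov [3] gave it a geometric form, in which observations are points of $R^n$, hypotheses are domains, and a change of language is a homeomorphism. They proved that whenever a method really reinforces a hypothesis, some change of language makes it contradict itself.

In Ref. 3 the language is chosen after the method and the data are known, and the contradiction lies in an arbitrarily small ball. One may therefore hope that the paradox is harmless. If finitely many languages are fixed in advance, a good method with enough observations might contradict itself rarely, and on a set negligible beside its ordinary error. The later impossibility results known to us do not decide this. They concern exactly invariant learners with symmetric data [4], the continuity of a choice of preferred coordinates [5], or the recovery of coordinates from a distribution [6].

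We determine how far the theorem of Ref. 3 can be strengthened in this direction. We take $n\ge2$, deterministic Borel methods, and independent observations with a positive density on a bounded smooth domain (Definition 2). Hypotheses are tested in a larger region. A hypothesis is called proper unless, up to a null set of that region, it is exactly true or forbids nothing. The languages below depend on the distribution, but neither on the method nor on the number of observations.

* There are **three** languages in which every method with proper outputs is paradoxical with probability at least **1/2**. No three languages force a larger constant, and no two force a positive one.
* For every $k\ge3$ there are $k$ languages in which the expected measure of the contradiction is at least
$$\frac{k(k-2)}{k-1}-o(1)$$
times the error of the method, as the error tends to zero. This constant is the best possible for every $k$.
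* The probability that $k$ languages give one and the same proper hypothesis can be forced down to order $k^{-2}$, and no lower.

The languages here are homeomorphisms, and optimality refers to the class of all Borel methods. For the uniform distribution we also obtain the first two lower bounds, with unspecified positive constants, from finitely many $C^\infty$ languages.

The main construction is a measure-preserving action of a free group on a given domain which is a factor of a Bernoulli shift. For a single transformation, realization by homeomorphisms goes back to Lind and Thouvenot [7]. To this action we apply the mass transport method [8] and an entropy inequality of Csóka, Harangi and Virág [9], which extends work of Bowen [10]. The optimality of 1/2 uses a matching theorem of Csóka and Lippner [11]. The nearest work to our smooth result is that of DeWitt and Dolgopyat [12] on spectral gaps for random diffeomorphisms of a fixed closed manifold. We need one gap valid on all Cartesian powers of a domain.

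## 2. THE OBSERVATION SOURCE DEFINITION

We keep the terms of Ref. 3 and omit the measuring procedure, which plays no part in the proofs. Unless otherwise stated, $n\ge2$. A *permissible set* is an open connected subset of $R^n$, and a *protocol* is a non-empty finite subset.

**Definition 1.** An *induction method* $f$ assigns to every permissible set $T$ and protocol $Y\subset T$ a permissible set $f(T,Y)$ with $Y\subset f(T,Y)\subset T$. For fixed $T$ and $m$, the relation $x\in f(T,\{x_1,\dots,x_m\})$ is required to be Borel.

The Borel condition replaces the stronger requirement of effectiveness.

**Definition 2.** A *source* consists of a permissible set $T_0$, bounded permissible sets $D,V$ with $C^\infty$ boundaries, and a probability measure $\nu$ on $V$ with a positive density. We require that $\overline D\subset V$, that $\overline V\subset T_0$, and that $W=V\setminus\overline D$ be connected.

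Here $T_0$ is the initial hypothesis, which may be $R^n$, and $D$ is the true one. For $U=D,W$ let $\nu_U$ be $\nu$ conditioned on $U$, and put $\mu=\nu_D$. The observations $X=(x_1,\dots,x_m)$ are independent with law $\mu$. The same letter $X$ denotes the protocol they form. Hypotheses are tested at an independent point $x$ with law $\nu$.

## 3. THE PARADOXICALITY MEASURES DEFINITION

A *language* is a homeomorphism of $R^n$. Given languages $F_1,\dots,F_k$, we apply the method in each of them and translate the results back:
$$Z_i=F_i^{-1}f(F_iT_0,F_iX).$$
Two languages are in a paradoxical situation in the sense of Ref. 3 exactly when their sets $Z_i$ differ.

**Definition 3.** The *frequency* $q$ of the paradox, its *size* $\sigma$, and the *error* $e$ of the method are
$$q=\Pr(Z_1,\dots,Z_k\text{ are not all equal}),$$
$$\sigma=\Pr\Big(x\in\bigcup_iZ_i\setminus\bigcap_iZ_i\Big),\qquad e=\frac1k\sum_i\Pr(x\in Z_i\triangle D).$$

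The first event is analytic, hence measurable in the completed measure. We write $e_U$ for the error conditional on $x\in U$, and put
$$v=\sum_{U=D,W}\nu(U)\,e_U(1-e_U),\qquad w=\min(\nu(D),\nu(W)).$$
If $e_D,e_W\le1/2$, then $v\ge e/2$.

**Definition 4.** A set $Z$ is *proper* if $0<\nu_U(Z)<1$ for $U=D$ or $U=W$. We put
$$\theta=\frac1k\sum_i\Pr(Z_i\text{ is proper}).$$

An output is open and contains the protocol, so it has positive $\mu$-measure. An improper output therefore coincides in $V$, up to a null set, with $D$ or with $V$. These cases must be excepted, since a method which knows the truth beforehand, or which forbids nothing, need not contradict itself.

## 4. THE LOWER BOUNDS

**Theorem 1.** For every source and every $k\ge3$ there are $k$ languages, identical outside $V$ and preserving $D$, $W$ and $\nu$, such that the following holds for every induction method and every $m\ge1$.

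(a) $q\ge\dfrac{k-2}{k-1}\,\theta$.

(b) If $0<e<w$, then
$$\sigma\ge(\gamma-\gamma^{-1})\,e,\qquad\text{where }\gamma=\frac{(k-1)\log(w/e)}{\log(w/e)+k+1}.$$
The coefficient $\gamma-\gamma^{-1}$ tends to $k(k-2)/(k-1)$ as $e\to0$.

(c) $\sigma\ge4(1-2/k)^2\,v$.

Let $\Gamma$ be the free group on $s_1,\dots,s_{k-1}$. Put $s_k=1$ and $S=\{s_1,\dots,s_k\}$. Let $\mathbb T$ be the graph on $\Gamma\times\{0,1\}$ in which an edge of colour $i$ joins $(g,0)$ to $(s_ig,1)$. Contracting the edges of colour $k$ gives the Cayley tree, so $\mathbb T$ is a $k$-regular tree. For finite $E\subset\Gamma$, the $k|E|$ edges at $E\times\{0\}$ form a forest on $|E|+|SE|$ vertices. The same applies to $S^{-1}$, so
$$|SE|\ge(k-1)|E|,\qquad |S^{-1}E|\ge(k-1)|E|.\tag{1}$$

A *Bernoulli shift* is the action $(g\omega)_h=\omega_{hg}$ on families $(\omega_h)_{h\in\Gamma}$ of independent identically distributed variables. A *Bernoulli factor* is its image under a measurable equivariant mapping. Bernoulli factors are mixing, and a finite product of them, with the diagonal action, is again a Bernoulli factor.

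We need three lemmas.

**Lemma 1.** Let $U\subset R^n$, $n\ge2$, be a bounded permissible set with smooth boundary, and let $\lambda$ be a probability measure on $U$ with a positive density. Then $\Gamma$ acts on $\overline U$ by homeomorphisms which fix $\partial U$ pointwise, preserve $\lambda$, and make $(U,\lambda)$ a Bernoulli factor.

**Proof of Lemma 1.** We use the Oxtoby–Ulam theorem [13, 14]. It says that on a compact connected manifold, any two Borel probability measures which have no atoms, have full support and vanish on the boundary are carried into each other by a homeomorphism. It is thus enough to construct the action with some measure of this kind. We may also suppose that $U$ is semialgebraic, because approximating a defining function in $C^1$ by a polynomial, on a large ball, gives a diffeomorphic closed domain.

A *cell* is a non-empty open connected semialgebraic subset of $U$. A *decomposition* of an open set is a finite family of disjoint cells in it with dense union. Two elementary facts hold for $n\ge2$.

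* A non-empty open semialgebraic subset of $U$ has a decomposition into exactly $N$ cells of diameter at most a given $\delta$, for all large $N$. Cut it by a grid and take components. To add one more cell, cut a small ball out of a cell.
* Any finite list of distinct points of a cell is carried to any other such list of the same length by a piecewise linear homeomorphism with compact support in the cell. Indeed, the orbits of lists are open and the space of lists is connected.

*Step 1. Homeomorphisms and cells.* Put $\epsilon_j=(-1)^j$. We construct decompositions $\mathcal C_j$ of $U$, mappings $p_i:\mathcal C_j\to\mathcal C_{j-1}$ for $j\ge1$ and $1\le i\le k$, and digits $d:\mathcal C_j\to\{1,\dots,N_j\}$ for $j\ge2$. At each stage we also have piecewise linear homeomorphisms $H_1,\dots,H_k$ with compact support in $U$.

Call a tuple $(P_1,\dots,P_k)\in\mathcal C_j^k$ *compatible* if $p_1P_1=\dots=p_kP_k$. We maintain the following conditions at all levels already constructed.

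(i) $H_i^{\epsilon_j}(C)\subset p_iC$ for $C\in\mathcal C_j$, $j\ge1$.

(ii) For $j\ge2$, the cells of $\mathcal C_j$ have diameter at most $2^{-j}$.

(iii) For $j\ge2$, the mapping $C\mapsto(p_1C,\dots,p_kC;\,d(C))$ is a bijection from $\mathcal C_j$ onto the pairs consisting of a compatible tuple in $\mathcal C_{j-1}^k$ and a digit.

By (i), $C\subset p_ip_iC$, so $\mathcal C_j$ refines $\mathcal C_{j-2}$.

Begin with $\mathcal C_0=\mathcal C_1=\{U\}$ and $H_i=\mathrm{id}$. Suppose that level $j\ge1$ is complete, and write $G_i=H_i^{\epsilon_j}$. For each compatible $\tau=(P_1,\dots,P_k)\in\mathcal C_j^k$, choose a point $z_\tau$ in the common cell $p_iP_i$, and points $z_{\tau,i}\in G_i(P_i)$. Take the $z_\tau$ distinct and, for each $i$, the $z_{\tau,i}$ distinct.

By (i), $z_{\tau,i}$ and $z_\tau$ lie in the same cell of $\mathcal C_{j-1}$. So there is a piecewise linear homeomorphism $\psi_i$, compactly supported in the union of these cells and preserving each of them, with $\psi_i(z_{\tau,i})=z_\tau$ for all $\tau$. Redefine $H_i$ by replacing $G_i$ with $\psi_iG_i$. Since $\psi_i$ preserves every cell of $\mathcal C_{j-1},\mathcal C_{j-3},\dots$, condition (i) survives at all existing levels.

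For the new $G_i$, the set $O_\tau=\bigcap_iG_i(P_i)$ is non-empty when $\tau$ is compatible. Otherwise it is empty, by (i). These sets are disjoint, open and semialgebraic. Their union is dense, being an intersection of $k$ dense open sets. Decompose each non-empty $O_\tau$ into the same number $N_{j+1}$ of cells of diameter at most $2^{-j-1}$. Number these cells by digits and put $p_iC=P_i$ for each of them. This gives (i)–(iii) at level $j+1$.

For $j\ge4$ the step moves $G_i$ by at most $2^{-(j-1)}$. It moves $G_i^{-1}$ by at most $2^{-(j-2)}$, since $G_i^{-1}$ maps each cell of $\mathcal C_{j-1}$ into a cell of $\mathcal C_{j-2}$. Hence the $H_i$ and their inverses converge uniformly. The limits, again written $H_i$, are homeomorphisms of $\overline U$ fixing $\partial U$ pointwise, and
$$H_i^{\epsilon_j}(\overline C)\subset\overline{p_iC}\qquad(C\in\mathcal C_j).\tag{2}$$

*Step 2. A random point.* Give every vertex $u=(g,t)$ of $\mathbb T$ independent uniform digits $\omega_{u,j}\in\{1,\dots,N_j\}$, for all $j\ge2$ with $j\equiv t\pmod 2$. Let $u_i$ be the neighbour of $u$ along colour $i$. For $j\equiv t$ define cells $C_j(u)\in\mathcal C_j$ by $C_j(u)=U$ for $j\le1$, and by
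$$p_iC_j(u)=C_{j-1}(u_i)\quad(1\le i\le k),\qquad d(C_j(u))=\omega_{u,j}$$
for $j\ge2$. This is possible by (iii), since $p_iC_{j-1}(u_i)=C_{j-2}(u)$ for every $i$.

The closures of the $C_j(u)$ decrease to a point $y(u)$, and (2) gives $H_i\,y(g,0)=y(s_ig,1)$. Let $s_i$ act on $\overline U$ as $H_k^{-1}H_i$. Then $g\,y(1,0)=y(g,0)$ for all $g\in\Gamma$. Thus $\omega\mapsto y(1,0)$ is equivariant, and its law $\lambda'$ makes the action a Bernoulli factor.

*Step 3. The support.* Fix an even $j$ and $C\in\mathcal C_j$. To a walk of length $t\le j$ from $(1,0)$ to $u$, with colours $i_1,\dots,i_t$, assign the cell $p_{i_t}\cdots p_{i_1}C$.

This cell depends only on $u$ and $t$. To see this, carry a point of $C$ along the walk by the homeomorphisms $H_i^{\pm1}$ of stage $j$. Since $\mathbb T$ is a tree, the resulting point depends only on $u$. By (i) it lies in the assigned cell, and cells of the same level are disjoint.

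Denote the cell by $C^*_{j-t}(u)$. The finitely many conditions $\omega_{u,l}=d(C_l^*(u))$, $l\ge2$, hold together with positive probability. When they do, induction on $l$ and (iii) give $C_l(u)=C^*_l(u)$. Hence $\lambda'(\overline C)>0$, and $\lambda'$ has full support.

By ergodicity $\lambda'(U)=1$. An atom would have a finite orbit of full measure, which is impossible. So $\lambda'$ is a measure of the required kind. ■

**Lemma 2.** Let $\Gamma$ act on a probability space $\Omega$ preserving the measure, and by orthogonal operators on a separable real Hilbert space $\mathcal H$. Suppose that $\langle g\phi,\phi\rangle\to0$ as $g\to\infty$, for every $\phi\in\mathcal H$. For a measurable $\xi:\Omega\to\mathcal H$ put
$$K(X)=\{g\in\Gamma:\ g^{-1}\xi(gX)=\xi(X)\ne0\}.$$
Then $K(X)$ is almost surely finite, and every measurable $B\subset\{\xi\ne0\}$ satisfies
$$\Pr(B)=\int_{\{\xi\ne0\}}\frac{|\{g\in K(X):gX\in B\}|}{|K(X)|}\,d\Pr(X).\tag{3}$$

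**Proof of Lemma 2.** Let $\phi\ne0$, and let $O$ be the open ball of radius $\|\phi\|/2$ about $\phi$. If $gO$ meets $O$, then $\langle g\phi,\phi\rangle>\|\phi\|^2/2$. This happens for a finite number $L$ of elements $g$. Hence any given vector is carried into $O$ by at most $L$ elements, and
$$\int_{\{\xi\in O\}}|K(X)|\,d\Pr\le\sum_g\Pr(g^{-1}\xi(gX)\in O)=\sum_g\Pr(g^{-1}\xi(X)\in O)\le L.$$
Countably many such balls cover $\mathcal H\setminus\{0\}$, which proves finiteness.

For $g\in K(X)$ we have $K(gX)=K(X)g^{-1}$. Write the right side of (3) as a sum over $g$ and substitute $X'=gX$ in each term. The result is
$$\sum_g\int_B\frac{1_{\{g^{-1}\in K(X')\}}}{|K(X')|}\,d\Pr(X')=\Pr(B).\quad■$$

**Lemma 3.** For $0<p<1$ put $\gamma(p)=(k-1)\log(1/p)/(\log(1/p)+k+1)$. If a set $A$ in a Bernoulli factor has measure $p$, then
$$\Pr\Big(\bigcup_{s\in S}s^{-1}A\Big)\ge\gamma(p)\,p,\qquad\Pr\Big(\bigcap_{s\in S}s^{-1}A\Big)\le\frac p{\gamma(p)}.$$

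**Proof of Lemma 3.** Lift $A$ to the shift and put $\chi_g(\omega)=1_A(g\omega)$. Writing $\mathrm H$ for Shannon entropy, we first show that
$$\mathrm H\big((\chi_s)_{s\in S}\big)\ge(k-1)\,\mathrm H(\chi_1).\tag{4}$$
This is a case of the inequality of Ref. 9, whose argument we recall.

By approximation we may assume that $A$ depends on finitely many coordinates. Fix a right-invariant linear order on the free group $\Gamma$. For a finite-valued $\zeta$ depending on finitely many coordinates, let $I_h(\zeta)$ be the mutual information of $\zeta$ and $\omega_h$ conditional on $(\omega_{h'})_{h'<h}$. Independence and the chain rule give $\mathrm H(\zeta)=\sum_hI_h(\zeta)$.

Put $u(h)=I_h(\chi_1)$ and $E_t=\{u>t\}$. Then $I_h(\chi_s)=u(hs^{-1})$. Information does not increase on passing to a component, so
$$\mathrm H\big((\chi_s)_{s\in S}\big)\ge\sum_h\max_{s\in S}u(hs^{-1})=\int_0^\infty|E_tS|\,dt.$$
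By (1), $|E_tS|=|S^{-1}E_t^{-1}|\ge(k-1)|E_t|$. This proves (4).

Let $p'\ge p$ be the measure of the union. Reveal first whether some $\chi_s$ equals 1. This bounds the left side of (4) by
$$p'\big(\log(1/p')+1\big)+p'k\log2\le p'\big(\log(1/p)+k+1\big).$$
The right side is at least $(k-1)p\log(1/p)$, and the first inequality follows.

The same argument works for $S^{-1}$. The intersection $A'$ satisfies $\bigcup_ssA'\subset A$, and $\gamma$ is decreasing. Hence $p\ge\gamma(p)\Pr(A')$. ■

**Proof of Theorem 1.** Apply Lemma 1 to $(D,\nu_D)$ and to $(W,\nu_W)$, and extend the action by the identity. Let $F_i$ be the action of $s_i$. These languages preserve $T_0$. So, with $Z(X)=f(T_0,X)$, we have $Z_i=s_i^{-1}Z(s_iX)$.

(a) Let $\mathcal H\subset L^2(\nu)$ consist of the functions with mean zero on each of $D$ and $W$, with the action $g\phi=\phi\circ g^{-1}$. Let $\xi(X)$ be the projection of $1_{Z(X)}$ to $\mathcal H$. Then $\xi(X)\ne0$ exactly when $Z(X)$ is proper, and this has probability $\theta$. By mixing, Lemma 2 applies with $\Omega=D^m$.

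Put $B=\{X:S\subset K(X)\}$. If $Z(X)$ is proper and all the $Z_i$ coincide, then $X\in B$. Thus $q\ge\theta-\Pr(B)$. The set $E=\{g\in K(X):gX\in B\}$ satisfies $SE\subset K(X)$, because $K(gX)=K(X)g^{-1}$. Now (1) and (3) give $\Pr(B)\le\theta/(k-1)$.

(b) For $U=D,W$, the space $(D^m\times U,\ \mu^m\times\nu_U)$ is a Bernoulli factor. Its subset
$$A_U=\{(X,x):x\in Z(X)\triangle D\}$$
has measure $e_U\le e/w$, and language $i$ errs exactly on $s_i^{-1}A_U$. The languages disagree at $x$ exactly when some, but not all, of them err. By Lemma 3 and monotonicity, this has conditional probability at least $(\gamma-\gamma^{-1})e_U$, where $\gamma=\gamma(e/w)$. Sum over $U$ with the weights $\nu(U)$.

(c) The group $\Gamma$ is torsion-free, so it freely permutes the non-constant elements of a product basis of $L^2$ of the shift. On functions of mean zero, the norm of $\sum_{s\in S}s$ is therefore at most that of the adjacency operator of $\mathbb T$. The latter equals $2\sqrt{k-1}$ by Kesten's formula [15].

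Let $\bar\chi$ be the average of the indicators of the sets $s_i^{-1}A_U$. Its variance is at most $4(k-1)k^{-2}e_U(1-e_U)$, so
$$\mathbf E\,\bar\chi(1-\bar\chi)\ge(1-2/k)^2\,e_U(1-e_U).$$
The function $\bar\chi(1-\bar\chi)$ is at most $1/4$ and vanishes where the languages agree. Summing over $U$ completes the proof. ■

**Consequence 1.** In the three languages of Theorem 1, a method whose outputs are almost surely proper has $q\ge1/2$ for every $m$. If the error of a method is positive and tends to zero as $m\to\infty$, then $\liminf\sigma/e\ge3/2$.

**Consequence 2.** Suppose that, for some $m$, a method is almost surely free of paradox in these three languages. Then $v=0$ by (c). So within $V$, and up to null sets, its output does not depend on the observations.

For large $k$, other languages make the paradox more frequent.

**Theorem 2.** For every source and every $k\ge3$ there are $k$ languages, identical outside $V$ and preserving $D$, $W$ and $\nu$, with the following property. For every method and every $m$, the probability that the $Z_i$ coincide and are proper is at most $32/(k-2)^2$.

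**Proof.** Take the action constructed above for the free group on two generators $a,b$. Put
$$r=\lfloor(k+1)/4\rfloor,\qquad\Delta=\{0,1,\dots,r-1\}\cup\{r,2r,\dots,r^2\}.$$
Every integer from $1$ to $r^2$ is a difference of two elements of $\Delta$. Use the $4r-1\le k$ languages $S'=\{a^i,b^i:i\in\Delta\}$, adding other elements of the group if necessary.

With $\xi$ and $K$ as before, it suffices to bound the measure of $B=\{X:S'\subset K(X)\}$. Put
$$B_a=\{X\in B:\ a^tX\notin B\text{ for }1\le t\le r^2\},$$
and define $B_b$ likewise. The sets $a^{-t}B_a$, $0\le t\le r^2$, are disjoint. Hence $\Pr(B_a)\le r^{-2}$, and similarly for $B_b$.

If $X$ and $a^tX$ lie in $B$, where $t=j-i$ with $i,j\in\Delta$, then
$$a^{-t}\xi(a^tX)=a^{-j}\xi(a^jX)=\xi(X),$$
so $a^t\in K(X)$. Consider the finite set $E=\{g\in K(X):gX\in B\}$ and a right coset of $\langle a\rangle$ which meets it. If $g$ is the last element of $E$ in this coset, the preceding remark, applied to $gX$, shows that $gX\in B_a$. The same holds for $b$.

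The graph in which each group element $g$ is an edge joining $\langle a\rangle g$ to $\langle b\rangle g$ is a tree. So $E$ meets at least $|E|$ cosets of the two kinds. By (3),
$$\Pr(B)\le\Pr(B_a)+\Pr(B_b)\le2r^{-2}\le32/(k-2)^2.\quad■$$

The condition $n\ge2$ cannot be dropped from Theorem 1(b). On the line, with $D$ an interval, take $f(T,Y)=T\cap(\min Y-\delta,\max Y+\delta)$. In any finite family of languages, all the $Z_i$ shrink to $[\min X,\max X]$ as $\delta\to0$. Thus $\sigma\to0$, while $e\to2\nu(D)/(m+1)$.

## 5. THE OPTIMALITY OF THE BOUNDS

The next theorem places no restriction on the languages. Its methods depend on the source and on the languages.

**Theorem 3.** Let a source, $k\ge2$ languages and $\varepsilon>0$ be given. For all sufficiently large $m$ the following holds.

(a) There is a method with $\theta>1-\varepsilon$, $e<\varepsilon$ and $q<1-\beta_k+\varepsilon$. Here $\beta_2=1$, $\beta_3=1/2$, and $\beta_k=k^{-2}$ for $k\ge4$.

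(b) There is a method with $0<e<\varepsilon$ and
$$\sigma\le\Big(\frac{k(k-2)}{k-1}+\varepsilon\Big)e.$$

**Proof.** We first pass to languages preserving $\mu$. Put $i$ and $j$ in the same class if $F_i$ and $F_j$ carry $\mu$ to the same measure. Choose a language $R_c$ in each class $c$, with $F_k$ among those chosen, and put $G_i=R_{c(i)}^{-1}F_i$. Then $G_k=\mathrm{id}$. Each $G_i$ preserves $\mu$, hence also its support $\overline D$ and the interior $D$.

The class $c(i)$ can be guessed from the protocol $F_iX$ by comparing the empirical frequencies of finitely many sets. By Hoeffding's inequality, the probability of a wrong guess is exponentially small in $m$.

Suppose we have a Borel rule giving a permissible set $Z(Y)$, with $Y\subset Z(Y)\subset D$, for each $m$-point protocol $Y\subset D$. If $|Y|=m$ and the class $c$ guessed from $Y$ satisfies $Y\subset R_cD\subset T$, put $f(T,Y)=R_cZ(R_c^{-1}Y)$. Otherwise put $f(T,Y)=T$. Outside an event of exponentially small probability,
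$$Z_i=G_i^{-1}Z(G_iX)\quad\text{for all }i.\tag{5}$$
It remains to construct $Z$.

(a) Let $\Lambda$ be the group generated by the restrictions of the $G_i$ to $D$, and let $Q$ be the set of these restrictions. Give the elements of $\Lambda$ independent uniform labels $\omega_g\in[0,1]$. For a Borel mapping $\rho:[0,1]^\Lambda\to\Lambda$ put $\hat\rho(g)=\rho(g\omega)g$. Every measurable assignment $g\mapsto\hat\rho(g)$ which commutes with right translations has this form. Say that $\rho$ *succeeds* if $\hat\rho$ is constant on $Q$.

We claim that the probability of success can be made greater than any number below $\beta_k$. There are three cases.

*Any $k$.* Let $\hat\rho(g)$ be the element of $Q^{-1}g$ with the least label. This succeeds whenever $1$ has the least label in $Q^{-1}Q$, which has probability at least $k^{-2}$.

*Amenable $\Lambda$, in particular $k=2$.* Choose a finite Følner set $J$ for which $|\bigcap_iJG_i|/|\bigcup_iJG_i|$ is close to 1. Let $\hat\rho(g)$ be the element of $Jg$ with the least label. The probability of success is at least this ratio.

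*Non-amenable $\Lambda$ and $k=3$.* By Theorem 1.1 of Ref. 11, the Cayley graph of a non-amenable group, for any finite symmetric generating set, has a perfect matching which is a measurable equivariant function of the labels. Apply this to the graph with edges $\{g,G_1g\}$ and $\{g,G_2g\}$. Call $g$ the *tail* of such an edge, using the smaller label if both ends qualify. The matching is an equivariant bijection between tails and the other vertices, so $1$ is a tail with probability $1/2$.

If a matching edge $\alpha$ has tail $g$, then $Qg$ consists of the ends of $\alpha$ and one more vertex. Let $\tau\alpha$ be the matching edge through that vertex. Mark the matching edges independently with probability $\delta>0$; splitting each label into two supplies the extra randomness.

Let $\pi(\alpha)$ be the first marked edge among $\alpha,\tau\alpha,\tau^2\alpha,\dots$. If there is none, the sequence almost surely ends in a cycle, and we take the edge of that cycle whose tail has the least label. For $g\in\alpha$, let $\hat\rho(g)$ be the tail of $\pi(\alpha)$. An unmarked edge has $\pi(\alpha)=\pi(\tau\alpha)$. So success has probability at least $(1-\delta)/2$, and the claim is proved.

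At an arbitrarily small loss we may assume that $\rho$ depends on a finite set $J$ of coordinates. Success then depends on the coordinates in $JQ$. We draw the labels from the protocol itself, by a random labelling argument like that of Abért and Weiss [16].

For $g\ne1$ in $\Lambda$, the protocols $gX$ and $X$ coincide with probability $\mu(\mathrm{Fix}\,g)^m$, which tends to zero. So for large $m$ there is a finite Borel partition of the space of $m$-point protocols such that, with probability close to 1, the protocols $gX$, $g\in JQ$, lie in different parts.

Label the parts independently and uniformly, and let $\omega(Y)_g$ be the label of the part containing $gY$. Then $\omega(gY)=g\,\omega(Y)$. By Fubini's theorem we can fix the labels so that $\rho$ succeeds on $\omega(X)$ with probability greater than $\beta_k-\varepsilon/2$.

Let $Z^0(Y)$ be $D$ without the first closed rational ball, in a fixed enumeration, which lies in $D\setminus Y$ and has $\mu$-measure less than $\varepsilon/2$. Put
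$$Z(Y)=r^{-1}Z^0(rY),\qquad r=\rho(\omega(Y)).$$
These sets are permissible and proper, and $\mu(D\setminus Z(Y))<\varepsilon/2$. With $\omega=\omega(X)$ we have
$$G_i^{-1}Z(G_iX)=\hat\rho(G_i)^{-1}Z^0(\hat\rho(G_i)X).$$
The right sides coincide whenever $\rho$ succeeds. Together with (5), this proves (a).

(b) Take a compact totally disconnected $B_0\subset D$ with $\mu(B_0)=m^{-2}$. Put $B_{-1}=\varnothing$ and
$$B_{t+1}=\bigcup_iG_i^{(-1)^t}B_t\quad(t\ge0),\qquad\delta_t=\mu(B_t\setminus B_{t-2})\quad(t\ge1).$$
Then $B_{t-1}\subset B_{t+1}$. For $t\ge1$, each of the $k$ maps $G_i^{(-1)^t}$ carries $B_{t-2}$ into $B_{t-1}$. Also, every point of $B_t$ is carried into $B_{t-1}$ by at least one of them. Since the maps preserve $\mu$, it follows that $\delta_{t+1}\le(k-1)\delta_t$. For odd $t$, therefore,
$$\mu(B_t)=\delta_t+\delta_{t-2}+\dots+\delta_1\ge\delta_{t+1}\sum_{j=1,3,\dots,t}(k-1)^{-j}.$$
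The reciprocal of the last sum tends to $\kappa=k(k-2)/(k-1)$, also when $k=2$. So we can fix an odd $t$, independent of $m$, with $\delta_{t+1}\le(\kappa+\varepsilon/2)\mu(B_t)$.

The set $B_t$ is compact and zero-dimensional, so it does not separate $D$ [17]. Put $Z(Y)=D\setminus B_t$ if $Y$ misses $B_t$, and $Z(Y)=D$ otherwise.

Since $m^{-2}\le\mu(B_t)\le k^tm^{-2}$, some $G_iX$ meets $B_t$ only with probability $O(1/m)$. Under (5), the languages can disagree only in $B_{t+1}$. If no $G_iX$ meets $B_t$, they all exclude $B_{t-1}$. Hence, as $m\to\infty$,
$$e=(1+o(1))\,\nu(D)\,\mu(B_t),\qquad\sigma\le\nu(D)\,\delta_{t+1}+o(m^{-2}).$$
This proves (b). ■

The first step of the proof also shows why the languages of Theorem 1 have to depend on the source. If the images of $\mu$ are all different, then every $G_i$ is the identity, and (5) makes $q$ exponentially small.

## 6. THE SMOOTHNESS REQUIREMENT

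Ref. 3 asks that changes of language be physically realizable, and Lemma 1 gives only continuous ones. With more languages and smaller constants, smooth ones suffice.

**Theorem 4.** Let a source be given in which $\nu$ is normalized volume. There are a constant $c>0$ and finitely many volume-preserving $C^\infty$ diffeomorphisms, compactly supported in $T_0$ and preserving $D$ and $W$, such that in these languages $q\ge c\theta$ and $\sigma\ge cv$ for every method and every $m\ge1$.

Let $G$ be the group of all such diffeomorphisms, and let $\mathcal H$ be as in the proof of Theorem 1.

**Lemma 4.** There are a finite $Q\subset G$ and $c_0>0$ such that, for all $j\ge0$ and $\zeta\in L^2(D^j;\mathcal H)$,
$$\sum_{g\in Q}\mathbf E\,\|\zeta(gX)-g\zeta(X)\|^2\ge c_0\,\mathbf E\,\|\zeta(X)\|^2.$$

**Proof of Lemma 4.** We combine Bekka's invariant states [18] with Gérard's defect measures [19]. Suppose that the lemma is false. Then for every finite $Q$ there are unit vectors $\zeta$ making the left side arbitrarily small.

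Each of them defines a state $A\mapsto\mathbf E\langle A\zeta,\zeta\rangle$ on the bounded operators of the complex space $L^2(V)$. A weak* cluster point of this net is a state $\varphi$ invariant under conjugation by $G$. It satisfies $\varphi(\Pi)=0$, where $\Pi$ is the projection onto the span of $1_D$ and $1_W$.

A divergence-free field on a ball can be cut off so as to remain divergence-free: write it as an exact $(n-1)$-form and cut off a primitive. Hence, on a small ball in $D\cup W$, the group $G$ realizes all volume-preserving affine maps close to the identity, with support in a slightly larger ball.

*The state vanishes on compact operators.* On them it is given by a positive trace-class operator $\varrho$ commuting with $G$. The integral kernel of $\varrho$ is invariant under the diagonal action of $G$. Two distinct points of $D\cup W$ can be translated independently, so off the diagonal the kernel is locally constant almost everywhere. It is therefore constant on each product $U\times U'$ with $U,U'\in\{D,W\}$. Thus $\varrho=\Pi\varrho\Pi$ and $\operatorname{tr}\varrho=\varphi(\Pi)=0$.

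*The state gives no mass to the boundary.* On multiplication operators by continuous functions, $\varphi$ defines a $G$-invariant probability measure $\lambda$ on $\overline V$. Near any of its points, $\Sigma=\partial D\cup\partial V$ is given by $t=0$ in a volume-preserving chart $(z,t)$. Let $u(z)$ be a compactly supported vector field, and let $\chi(t)$ have small support and equal $t$ near 0. The field
$$\big(\chi'(t)\,u(z),\ -\chi(t)\operatorname{div}u(z)\big)$$
is divergence-free and equals $u$ on $\Sigma$, so its flow lies in $G$. Consequently a small disc in $\Sigma$ has arbitrarily many disjoint images under $G$, and $\lambda(\Sigma)=0$.

*The contradiction.* Consider classical pseudodifferential operators of order zero with kernels compactly supported in $(D\cup W)^2$. We use three standard facts [20]. Principal symbols respect products and adjoints. They transform under diffeomorphisms by the cotangent lift. An operator with zero principal symbol is compact.

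Thus $\varphi$ defines a functional on $C_c^\infty((D\cup W)\times S^{n-1})$. It is positive: if $a\ge0$ and a real cutoff $\chi$ equals 1 on the support of $a$, then $a+\delta\chi^2=(\chi\sqrt{a+\delta})^2$ for every $\delta>0$. So it is a $G$-invariant measure on cotangent directions. It projects to $\lambda$ and has total mass 1.

Take a small ball of positive $\lambda$-measure. By invariance under small translations, the measure over this ball is the product of volume and a finite non-zero measure on $S^{n-1}$. By invariance under small unimodular affine maps, the second factor is invariant under $SL_n(R)$. Rotations force it to be uniform, but for $n\ge2$ the uniform measure is not invariant under all unimodular diagonal matrices. ■

**Proof of Theorem 4.** Use the languages $Q\cup\{\mathrm{id}\}$, and define $\xi$ and $A_U$ as in the proof of Theorem 1. Apply Lemma 4 to $\zeta=\xi/\|\xi\|$, with $\zeta=0$ where $\xi=0$. The left side is at most $4|Q|q$, and the right side is $c_0\theta$.

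Next expand $1_{A_U}-e_U$ on $D^m\times U$ into martingale differences, revealing one coordinate at a time. Each difference has mean zero in its last variable, so Lemma 4 applies to it. The projections onto the differences are mutually orthogonal and commute with the diagonal action. Summing gives
$$\sum_{g\in Q}\Pr(g^{-1}A_U\triangle A_U)\ge c_0\,e_U(1-e_U).$$
Hence $|Q|\sigma\ge c_0v$, and we may take $c=c_0/(4|Q|)$. ■

We do not know whether smooth languages can attain the constants of Theorem 1.

In the three languages of that theorem, the initial hypothesis, the true hypothesis and the law of the observations all have the same form. No statistical test on the records can give a reason to prefer one of them. Further observations may make a method accurate. Yet as long as its outputs remain proper, its three conclusions differ on at least half of the protocols, and as its error tends to zero they differ on a set of larger expected measure than that error.
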